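# Diversified Thompson Sampling Can Be Exponentially Slower, or Faster, than Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** DPP-Thompson Sampling (DPP-TS) reweights the batches of Thompson Sampling (TS) by a mutual information determinant. It was proposed with a regret bound smaller than that of TS, which leaves open how the two regrets compare on a given prior. We show that either algorithm can be exponentially faster than the other. For every batch size and noise level there are centered Gaussian priors on which one has vanishing Bayesian simple regret after $n$ rounds, while the other attains only a vanishing fraction of the expected maximum after $\exp(n^c)$ rounds. More generally, any two disjoint compact sets of diversification strengths can be made the fast set and the slow set of a single prior. We also prove that the gap is at most exponential: after $T$ rounds, the point recommended by DPP-TS matches any policy with $n$ evaluations up to a normalized error of $O(\sqrt{n/\log T})$, on every finite domain. This rate is optimal.

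## 1 INTRODUCTION

In batched Bayesian optimization, several evaluations of an unknown function are chosen before any of their results is seen. Thompson Sampling fills a batch with independent draws from the posterior law of the maximizer. Nava, Mutný and Krause (2022) proposed to make such batches more informative by reweighting them with a Determinantal Point Process (DPP) likelihood.

They give three kinds of evidence about the resulting algorithm, DPP-TS. Their regret bound for it is their bound for TS minus a nonnegative term. That bound is derived for a variant, DPP-TS-alt, whose performance matches that of DPP-TS in experiments. Finally, in experiments with a parameter $\lambda$ that moves from TS to DPP-TS, simple regret improves as $\lambda$ grows.

One would like to turn these observations into comparison theorems. For instance, on any given prior DPP-TS might need at most a constant factor more rounds than TS. This is plausible because, at fixed batch size and noise level, the two algorithms assign every batch the same probability up to a constant factor. We determine what kind of comparison is possible.

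### 1.1 Our Contribution

Our main result, Theorem 5, shows that the dependence of simple regret on $\lambda$ is arbitrary. Given two disjoint compact sets of values of $\lambda$, we construct a prior that is optimized in polynomially many rounds with every value in the first set, and needs exponentially many with every value in the second. In particular, any two of TS, DPP-TS and DPP-TS-alt can be separated in either direction. The prior is correctly specified, sampling is exact, and the batch size and noise level are any fixed constants.

Theorem 7 gives the comparison that does hold. Whatever any policy achieves with $n$ evaluations, each of these algorithms can recommend after $\exp(O(n))$ rounds, up to any fixed normalized error. Proposition 8 shows that this theorem is tight. The worst-case cost of diversification and its best-case benefit are therefore both of the form $n\mapsto\exp(n^{\Theta(1)})$.

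## 2 BACKGROUND

**Bayesian Optimization.** Throughout, a *prior* is a centered Gaussian process $f$ on a finite set $\mathcal X$, with variances at most 1 and an almost surely unique maximizer. In round $t$ an algorithm chooses $x_{t,1},\dots,x_{t,B}$ and observes $y_{t,b}=f(x_{t,b})+\epsilon_{t,b}$, with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$.

Let $D_t$ be the history of the first $t$ rounds. We write $\mathbb P_t$, $\mathbb E_t$ and $\operatorname{Var}_t$ for conditioning on $D_{t-1}$. The corresponding posterior mean, kernel and variance are $\mu_t$, $K_t$ and $\sigma_t^2$, and $p_t$ is the posterior law of the maximizer. The posterior is the same as if the evaluated points had been fixed in advance. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$.

**Regret.** The Bayesian Simple Regret and the Bayesian Inference Regret are
$$
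\mathrm{BSR}_T=w-\mathbb E\max_{t\le T,\,b\le B}f(x_{t,b}),\qquad
\mathrm{BIR}_T=w-\mathbb E\max_x\mu_{T+1}(x),\qquad w=\mathbb E\max_xf(x).
$$
The first is the criterion of Nava et al. (2022). The second is the regret of the best recommendation that the data allow. Both are non-increasing in $T$, and a blind guess has regret $w$.

**Diversified Thompson Sampling.** For $\lambda\ge0$, DPP-TS($\lambda$) draws the batch $X\in\mathcal X^B$ with probability proportional to
$$
\det\!\big(I+\lambda\sigma^{-2}(K_t)_X\big)\prod_{b=1}^Bp_t(x_b). \tag{1}
$$
This is the family in Appendix E.2 of Nava et al. (2022). It gives TS at $\lambda=0$ and DPP-TS at $\lambda=1$. DPP-TS-alt draws its first point from $p_t$, and the others from the DPP-TS law conditioned on that point.

Below, an *algorithm* is one of these rules, and a *policy* is an arbitrary rule. The *strength* of DPP-TS($\lambda$) is $\lambda$. The strength of DPP-TS-alt is defined to be $(B-1)/B$.

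Let $\bar\lambda\ge1$ bound the strengths under consideration, and put $\kappa=1+\bar\lambda\sigma^{-2}$. Adding a point multiplies the determinant in (1) by a Schur complement in $[1,\kappa]$. Hence
$$
\kappa^{-B}\le\frac{\mathbb P_t(X_t=X)}{\prod_bp_t(x_b)}\le\kappa^B,
\qquad \mathbb P_t(x_{t,1}=x)\ge\frac{p_t(x)}\kappa. \tag{2}
$$

**Information Gain.** The mutual information between $f$ and $n$ adaptive evaluations is at most $\gamma_n=\max_{X\in\mathcal X^n}\frac12\log\det(I+\sigma^{-2}(K_1)_X)$ (Srinivas et al., 2010). We have $\gamma_n\le\frac n2\log(1+\sigma^{-2})$.

## 3 RELATED WORK

**Batched TS and DPPs.** Russo and Van Roy (2014) bounded the Bayesian regret of TS, and Kandasamy et al. (2018) treated batches. Kathuria et al. (2016) used DPPs for batch selection, and Nava et al. (2022), the closest work to ours, combined them with TS. Recent guarantees for parallel methods include Sugiura et al. (2026) and Takeno and Iwazaki (2026b). The latter make the dependence on batch size additive in the frequentist setting. These are upper bounds for individual algorithms, and they do not order the algorithms' actual regrets.

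**Lower Bounds for TS.** Takeno and Iwazaki (2026a) show that the regret of Gaussian process TS can have polynomial tails. Wang et al. (2026) prove a simple regret lower bound for fixed objectives in a Matérn space. Exponentially long failures are known under a misspecified prior or noise law (Hamidi and Bayati, 2020), and at fixed parameters of combinatorial bandits (Zhang and Combes, 2021). Our failure occurs with high probability under the algorithm's own prior, on which an almost identical sampler succeeds.

**Perturbations of TS.** Phan et al. (2019) show that a small constant $\alpha$-divergence from the posterior can cause linear cumulative regret. Their perturbations are chosen adversarially. We study simple regret under the specific perturbation (1), whose likelihood ratio to TS is uniformly close to 1 when $\lambda$ is small.

**Ideas Used Here.** TS can spend its budget on a maximizer that takes too long to learn (Russo and Van Roy, 2022; Liu et al., 2022). Lemma 2 turns this effect into a reduction. Logarithmic exploration of suboptimal actions goes back to Lai and Robbins (1985). That side information can remove the need for it is familiar from Graves and Lai (1997) and Degenne et al. (2018). The change of measure in Theorem 7 follows Russo and Zou (2016).

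## 4 THE CONSTRUCTION

### 4.1 Bonuses That Cannot Be Collected

We first show that a centered prior can steer Thompson Sampling toward actions that return nothing.

**Definition 1 (Biased Run).** Let $g$ be a centered Gaussian process on a finite set $\mathcal A$, with variances at most $1/2$ and $\operatorname{Var}(g(a)-g(a'))>0$ for $a\ne a'$. Let $m:\mathcal A\to[0,\infty)$ be a *bonus*. In the *biased run* of an algorithm, the observations and the posterior are those of $g$, but $p_t$ is the posterior law of $\arg\max(g+m)$. The two regrets are defined as before from the values and posterior means of $g$, with $w=\mathbb E\max(g+m)$.

**Lemma 2 (Simulation).** Fix $g$, $m$, $\bar\lambda$, a horizon $N$ and $\varepsilon>0$. There is a prior $f$ on which $w$, $\mathrm{BSR}_T$ and $\mathrm{BIR}_T$ are within $\varepsilon$ of their values in the biased run, for all $T\le N$ and all algorithms of strength at most $\bar\lambda$. It satisfies $\mathbb E\max f\ge\max m$, and it contains every zero-bonus action $a$ with value $g(a)$.

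The prior replaces each bonus by the maximum of a linear function on a hypercube whose dimension is too large to learn. The proof is in Appendix A.

### 4.2 A Curve That Separates the Strengths

Fix disjoint compact sets $\mathcal F,\mathcal S\subset[0,\infty)$, the fast and the slow strengths. Put
$$
\rho(\lambda)=\frac{4\sigma^2+\lambda}{4\sigma^2+1},\qquad \chi(x)=\frac{x}{(1+x)^2}.
$$

**Lemma 3.** There are $\delta\in(0,1)$ and finitely many pairs $(H_\nu,\omega_\nu)$ of positive numbers such that
$$
F(\lambda)=\sum_\nu H_\nu\,\chi\big(\omega_\nu\rho(\lambda)\big)
$$
is at most $1-\delta$ on $\mathcal F$ and at least $1+\delta$ on $\mathcal S$.

This is also proved in Appendix A.

### 4.3 Probes and Gates

Let $A\ge1000$ be a constant, fixed in Appendix B, and let $\ell$ be a large integer. Set
$$
\Lambda=\log\ell,\quad L=\sqrt{2A\Lambda},\quad L'=A\sqrt{2\Lambda},\quad r=\ell^9,\quad d=\ell^{22},\quad G=\ell^{46},\quad M=\lceil1/\bar\Phi(r)\rceil .
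$$
There are $G$ blocks. Each contains one *gate* and, for each $\nu$, $\lceil H_\nu\ell^{14}/A\rceil$ *probes* of type $\nu$. Probe $j$ belongs to block $i(j)$. If it has type $\nu$, we write $\omega_j=\omega_\nu$ and define $c_j$ by $\Phi(c_j)/\bar\Phi(c_j)=\omega_j$.

The latent variables are independent standard normals: $Z_j$ and $W_j$ for each probe, $\xi_i$ for each block, $U_1,\dots,U_M$, and $\theta_1,\dots,\theta_d$. For $x\in\{\pm1\}^d$ let
$$
\Psi(x)=\Big(r-\frac{L'}{\ell}\Big)\sqrt{\frac\pi2}\,\frac{\langle x,\theta\rangle}{d},
\qquad\text{so that}\qquad \mathbb E\max\Psi=r-\frac{L'}\ell .
$$

**Definition 4 (The Instance).** The actions, with $u\in\{1,\dots,M\}$ and $x\in\{\pm1\}^d$, are as follows.

| Action | Value $g$ | Bonus $m$ |
|---|---|---|
| idle | $0$ | $r$ |
| quiet probe $j$ | $Z_j/\ell$ | $r-L/\ell$ |
| loud probe $(j,u)$ | $(Z_j+\ell^{-5}W_j+\ell^{-7}\xi_{i(j)})/\ell+U_u/2$ | $r/2-(L-\ell^{-5}c_j)/\ell$ |
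| gate $(i,x)$ | $\xi_i/\ell+\Psi(x)$ | $0$ |

For large $\ell$ this meets the conditions of Definition 1.

### 4.4 How the Instance Reacts to Diversification

We describe the mechanism informally. The idle action almost always maximizes $g+m$, but only gate actions have value close to $r$. Gate $i$ is played when a posterior sample of $\xi_i$ exceeds roughly $L'$.

Each probe is played until the precision of $Z_j$ is about $2\log t/L^2$, whatever the strength. The strength decides how these plays are divided. A loud play carries a fresh variable $U_u$, so the determinant favors it. The precisions collected through the loud and quiet actions end up in the ratio $\omega_j\rho(\lambda)$.

Comparing the two actions of a probe reveals a little about $\xi_i$, in proportion to $\chi(\omega_j\rho(\lambda))$. Summed over the block, this side information reduces the probability of playing gate $i$ to about
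$$
\ell^{-A^2}\,t^{-F(\lambda)}.
$$
If $F(\lambda)<1$, every gate is played in polynomial time, and $\theta$ is learned. If $F(\lambda)>1$, these probabilities have a tiny sum, and no gate is played.

## 5 BAYESIAN REGRET BOUNDS

### 5.1 Exponential Separations

**Theorem 5 (Arbitrary Dependence on the Strength).** Fix $B\ge1$, $\sigma>0$ and disjoint compact sets $\mathcal F,\mathcal S\subset[0,\infty)$. There is a constant $C$ such that, for every sufficiently large integer $\ell$, some prior with $w\ge\ell^9$ has both of the following properties.

(a) Every algorithm with strength in $\mathcal F$ satisfies
$$
\max(\mathrm{BSR}_T,\mathrm{BIR}_T)\le \frac{C\sqrt{\log\ell}}{\ell}\qquad\text{for all }T\ge\ell^C.
$$

(b) Every algorithm with strength in $\mathcal S$ satisfies
$$
\min(\mathrm{BSR}_T,\mathrm{BIR}_T)\ge w-C\sqrt\ell\qquad\text{for all }T\le e^\ell.
$$

The proof is in Appendix B. Since (b) covers inference regret, no processing of a slow algorithm's data can repair its failure. Taking $\ell=\lfloor n^{1/C}\rfloor$ and the strengths $0$, $(B-1)/B$ and $1$ gives the following.

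**Corollary 6.** Fix $B\ge2$, $\sigma>0$ and any two of TS, DPP-TS-alt and DPP-TS, in either order. There is $c>0$ such that, for all large $n$, some prior with $w\ge1$ separates them as follows. The first has regret at most $n^{-c}$ after $n$ rounds, and the second has regret at least $(1-n^{-c})w$ after $\lfloor\exp(n^c)\rfloor$ rounds.

Theorem 5 also applies to $\mathcal F=\{0\}$ and $\mathcal S=[\varepsilon,1/\varepsilon]$. On one prior, TS then succeeds while every strength in an arbitrarily wide range fails. Interlacing the two sets makes success and failure alternate any prescribed number of times as $\lambda$ moves from 0 to 1.

### 5.2 The Gap Is at Most Exponential

For a policy $\pi$ that makes $n\ge1$ sequential evaluations, let $R_n^\pi$ be the smaller of its simple regret and its inference regret.

**Theorem 7 (Comparison with Any Policy).** There is a constant $C$, depending only on $\bar\lambda$ and $\sigma$, such that for every prior, batch size, algorithm of strength at most $\bar\lambda$, policy $\pi$ and $T\ge2$,
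$$
\mathrm{BIR}_T\le R^\pi_n+C(1+w)\sqrt{\frac{\gamma_n+\log(n+1)}{\log T}} .
$$

Since $\gamma_n=O(n)$, an excess regret of $\varepsilon(1+w)$ is reached within $\exp(O(n/\varepsilon^2))$ rounds. Neither $|\mathcal X|$ nor $\gamma_{TB}$ appears. The same bound holds for simple regret if the recommended point is evaluated at the end.

**Proposition 8 (Tightness).** Fix $B$, $\sigma$ and $\bar\lambda$. There is $c>0$ such that, whenever $2\le n\le\log T$, some prior and policy $\pi$ satisfy
$$
\min(\mathrm{BSR}_T,\mathrm{BIR}_T)\ge R_n^\pi+c(1+w)\sqrt{n/\log T}
$$
for every algorithm of strength at most $\bar\lambda$.

Both proofs are in Appendix C.

## 6 CONCLUSIONS

The comparison of upper bounds in Nava et al. (2022) cannot be strengthened to a comparison of simple regrets over all Gaussian priors, even if one allows a polynomial increase in the number of rounds. The same holds between DPP-TS and the variant used in its analysis. A positive result of this kind needs assumptions on the prior.

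Our examples have very large domains, and they contradict neither bounds that depend on $\log|\mathcal X|$ and $\gamma_{TB}$ nor experiments with standard low-dimensional kernels. They use the determinant's preference for unexplored points, which is present even when $B=1$. We make no claim about cumulative regret. The constant $c$ in Corollary 6 is small, and its best value remains open.

## References

Degenne, R., Garcelon, E., and Perchet, V. (2018). Bandits with side observations: Bounded vs. logarithmic regret. *UAI*.

Graves, T. L. and Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*.

Hamidi, N. and Bayati, M. (2020). On frequentist regret of linear Thompson sampling. arXiv:2006.06790.

Kandasamy, K., Krishnamurthy, A., Schneider, J., and Póczos, B. (2018). Parallelised Bayesian optimisation via Thompson sampling. *AISTATS*.

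Kathuria, T., Deshpande, A., and Kohli, P. (2016). Batched Gaussian process bandit optimization via determinantal point processes. *NeurIPS*.

Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*.

Liu, Y., Kuang, X., and Van Roy, B. (2022). Non-stationary bandit learning via predictive sampling. arXiv:2205.01970.

Nava, E., Mutný, M., and Krause, A. (2022). Diversified sampling for batched Bayesian optimization with determinantal point processes. *AISTATS*. arXiv:2110.11665.

Phan, M., Abbasi-Yadkori, Y., and Domke, J. (2019). Thompson sampling with approximate inference. *NeurIPS*. arXiv:1908.04970.

Russo, D. and Van Roy, B. (2014). Learning to optimize via posterior sampling. *Mathematics of Operations Research*.

Russo, D. and Van Roy, B. (2022). Satisficing in time-sensitive bandit learning. *Mathematics of Operations Research*.

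Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.

Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.

Sugiura, S., Takeuchi, I., and Takeno, S. (2026). Randomized Kriging believer for parallel Bayesian optimization with regret bounds. arXiv:2603.01470.

Takeno, S. and Iwazaki, S. (2026a). On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.

Takeno, S. and Iwazaki, S. (2026b). Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492.

Wang, H., Zheng, Y., Wang, S., and Ng, S. H. (2026). Convergence rates of Gaussian process Thompson sampling for efficient global optimization. arXiv:2610.19925.

Zhang, R. and Combes, R. (2021). On the suboptimality of Thompson sampling in high dimensions. arXiv:2102.05502.

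## A PROOFS OF THE PRELIMINARY LEMMAS

*Proof of Lemma 2.* Let $\zeta\sim\mathcal N(0,I_h)$ be independent of $g$. For $z\in\{\pm1\}^h$ put
$$
\phi(z)=\sqrt{\pi/2}\,\langle z,\zeta\rangle/h,\qquad f(a,z)=g(a)+m(a)\phi(z),
$$
keeping only one $z$ when $m(a)=0$. Each $\phi(z)$ has variance $\pi/(2h)$. The maximum of $\phi$ has mean 1 and tends to 1 in $L^2$ as $h\to\infty$. Thus $f$ is a prior for large $h$, $\mathbb E\max f\ge\max m$, and $\mathbb E\max f\to\mathbb E\max(g+m)$.

Fix a history $D$ of the biased run with at most $N$ rounds, and attach arbitrary sign vectors to its actions. The following limits are for fixed $D$, and are uniform in all sign vectors and in the algorithm.

The likelihood is a bounded Lipschitz function of the evaluated values. So the likelihoods under $f$ and under $g$ differ by $O(h^{-1/2})$ in $L^1$ of the prior. The integral of the second is positive and independent of $h$. Hence the posterior of $(g,\zeta)$ is within $o(1)$ in total variation of the product of the biased posterior of $g$ and the prior of $\zeta$. Since $g+m$ has no ties almost surely, the posterior law of the $a$-component of $\arg\max f$ converges to the biased $p_t$.

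The Gaussian conditioning formulas also give $\mu_t(a,z)\to\mu_t(a)$ and $K_t((a,z),(a',z'))\to K_t(a,a')$. Therefore the probability of each next batch of $a$-components converges, as does the predictive density of its observations. Multiply over rounds and sum over signs. The density of the history with signs deleted then converges pointwise to the biased density.

By (2), each biased density is at most $\kappa^{BN}$ times that of biased TS. Dominated convergence, applied to the positive part of the biased density minus its approximation, gives convergence in total variation, uniformly in the algorithm.

For fixed $D$, the largest posterior mean and the conditional expectation of the best evaluated value converge to their biased counterparts. Both are bounded in absolute value by the conditional expectation of $\max|f|$, which is bounded in $L^2$ uniformly in $h$. Their expectations therefore converge, and a large $h$ proves the lemma. $\square$

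*Proof of Lemma 3.* For real $s$ and $\rho>0$, the beta integral gives
$$
\int_0^\infty\chi(\omega\rho)\,\omega^{\mathrm is}\,\frac{d\omega}\omega=\Gamma(1+\mathrm is)\Gamma(1-\mathrm is)\,\rho^{-\mathrm is}.
$$
The coefficient never vanishes, and it equals 1 at $s=0$. So every real trigonometric polynomial $P$ in $\log\rho$, with arbitrary real frequencies, equals $\int\chi(\omega\rho)q(\omega)\,d\omega/\omega$ for some bounded continuous real $q$.

The compact sets $\rho(\mathcal F)$ and $\rho(\mathcal S)$ are disjoint. By the Stone–Weierstrass theorem we can choose $P$ negative on the first and positive on the second. For small $\varepsilon>0$ the weight $1+\varepsilon q$ is positive, and it represents $1+\varepsilon P$. Truncating the integral and taking a Riemann sum approximates this function uniformly on both sets. $\square$

## B PROOF OF THE SEPARATION

We analyze the biased run on Definition 4 up to $N=\lfloor e^\ell\rfloor$, for an algorithm of strength $\lambda\in\mathcal F\cup\mathcal S$. Until $A$ is fixed, $c>0$ and the constants in $O(\cdot)$ depend only on $B,\sigma,\mathcal F,\mathcal S$. We take $A$ large, and then $\ell$ large depending on $A$. Terms $o(1)$ vanish as $\ell\to\infty$, uniformly in the algorithm and in all indices. We use
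$$
\bar\Phi(x)\le e^{-x^2/2}\quad(x\ge0),\qquad \bar\Phi(x)\ge e^{-x^2/2}/\ell\quad(0\le x\le\ell^{2/3}). \tag{3}
$$

### B.1 The Good Event

Group the actions into *cells* by forgetting $u$ and $x$. There are at most $\ell^{61}$ cells, and at most $\ell^{61}$ variables $Z_j,W_j,\xi_i$. Let $Y$ be the largest absolute value of these variables.

The *score* of a cell is the maximum of $\ell(g+m-r)$ over it. The cell of highest score *wins*, so $p_t(\text{cell})$ is its posterior probability of winning. The idle score is 0, and the others are
$$
\text{quiet }j:\ Z_j-L,\qquad
\text{loud }j:\ Z_j-L+\ell^{-5}(W_j+c_j+\eta_j),\qquad
\text{gate }i:\ \xi_i-L'+\eta_0,
$$
where
$$
\eta_j=\ell^{-2}\xi_{i(j)}+\tfrac12\ell^6(\max U-r),\qquad \eta_0=\ell(\max\Psi-\mathbb E\max\Psi).
$$

An index $u$ is *used* once a loud action $(j,u)$ has been played. Given $D_{t-1}$, call a value of the latent vector *typical* if:

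- $Y\le\ell$, $|\max U-r|\le\ell^{-7}$ and $|\eta_0|\le1$;
- every past residual $y_{s,b}-g(a_{s,b})$, and every used $U_u$, has absolute value at most $\ell$.

At a typical value, $|\eta_j|\le2/\ell$. Both scores of probe $j$ are then within 1 of $Z_j-L$, the score of gate $i$ is within 1 of $\xi_i-L'$, and the index maximizing $U$ is unused.

For a cell, let $n_t$ count its plays before round $t$, and put $\Pi_t=\sum_{s<t}\mathbb E_s[n_{s+1}-n_s]$.

**Lemma 9.** There is an event $\mathcal E$ of probability at least $1-\ell^{-40}$ on which the following hold for all $t\le N$.

- **(E1)** $\mathbb P_t(\text{not typical})\le N^{-3}$.
- **(E2)** No index $u$ occurs in two evaluations.
- **(E3)** $\mathbb P_t(Y>15\sqrt\Lambda)\le1/\ell$.
- **(E4)** No cell with $p_t(\text{cell})\le\ell^{-110}/t$ is played in round $t$.
- **(E5)** Every cell satisfies $|n_t-\Pi_t|\le\Pi_t/\Lambda+\Lambda^3$.
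- **(E6)** Every gate action $(i,x)$ played in round $t$ satisfies $\mathbb E_t\Psi(x)+2\sqrt{d\operatorname{Var}_t\Psi(x)}\ge r-(L'+1)/\ell$.

*Proof.* (E1). We have $\bar\Phi(a+x)\le e^{-ax}\bar\Phi(a)$ for $a,x\ge0$, and $1\le M\bar\Phi(r)\le2$. With $x=\ell^{-7}$ this gives
$$
\mathbb P(\max U>r+x)\le2e^{-\ell^2},\qquad \mathbb P(\max U<r-x)\le\exp(-e^{(r-x)x}).
$$
The variable $\eta_0$ is centered and is a $\sqrt{\pi/2}\,\ell^{-1}$-Lipschitz function of $\theta$. Gaussian concentration gives $\mathbb P(|\eta_0|>1)\le2e^{-\ell^2/\pi}$.

At the true latent vector, the residuals are the observation noises. The used $U_u$, listed in order of first use, are standard normals, because the history carries no information on unused ones. A union bound now gives $\mathbb E\,\mathbb P_t(\text{not typical})\le e^{-c\ell^2}$. By Markov's inequality and a union bound over $t$, (E1) fails with probability at most $N^4e^{-c\ell^2}$.

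(E2). Loud actions with a used index have total $p_t$-mass at most $\mathbb P_t(\text{not typical})$. By symmetry, those with a given unused index have mass at most $1/(M-NB)$. Since $M\ge e^{r^2/2}$, (2) shows that (E2) fails with probability $O(Ne^{-c\ell^2})$.

(E3). We have $\mathbb P(Y>15\sqrt\Lambda)\le2\ell^{61-112.5}\le\ell^{-50}$. The posterior probabilities of this event form a nonnegative martingale. By the maximal inequality, (E3) fails with probability at most $\ell^{-49}$.

(E4). By (2), the failure probability is $O(\ell^{61}\sum_{t\le N}\ell^{-110}/t)=O(\ell^{-48})$.

(E5). If $X\in[0,B]$ and $|s|\le1/B$, then $\mathbb Ee^{sX}\le\exp((s+Bs^2)\mathbb EX)$. So $\exp(s(n_t-\Pi_t)-Bs^2\Pi_t)$ is a supermartingale. The maximal inequality with $s=\pm1/(B\Lambda)$ bounds the failure probability by $2\ell^{61}e^{-\Lambda^2/B}$.

(E6). If $(i,x)$ maximizes $g+m$ at a typical value, then $\Psi(x)=\max\Psi\ge r-(L'+1)/\ell$. The posterior probability that any $\Psi(x)$ exceeds its mean by $2\sqrt d$ standard deviations is at most $2^de^{-2d}$. So the actions violating (E6) have $p_t$-mass at most $e^{-d}+\mathbb P_t(\text{not typical})$. Apply (2) and sum over $t$. $\square$

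The mean of a Gaussian is also its median, so (E3) bounds the posterior means. Moreover, the idle cell wins at typical values with $Y\le15\sqrt\Lambda$. On $\mathcal E$ we therefore have
$$
|\mathbb E_tZ_j|\le15\sqrt\Lambda,\qquad |\mathbb E_t\xi_i|\le15\sqrt\Lambda,\qquad p_t(\text{idle})\ge1-2/\ell. \tag{4}
$$

### B.2 The Precision Collected by a Probe

Define
$$
\alpha_{j,t}=\frac{n_t(\text{quiet }j)}{\ell^2\sigma^2},\qquad
\beta_{j,t}=\frac{n_t(\text{loud }j)}{\ell^2(\sigma^2+1/4)},\qquad
S_{j,t}=1+\alpha_{j,t}+\beta_{j,t},
$$
$$
Q_{i,t}=1+\ell^{-14}\sum_{j:\,i(j)=i}\Big(\ell^{-10}+\frac1{1+\alpha_{j,t}}+\frac1{\beta_{j,t}}\Big)^{-1}.
$$
A summand with $\beta_{j,t}=0$ is zero. Let $\mathcal O_j$ consist of all latent variables except $Z_j$ and $U$.

**Lemma 10.** Under (E2), the following hold.

(i) $\operatorname{Var}_t(Z_j\mid\mathcal O_j)=1/S_{j,t}$ and $\operatorname{Var}_t(\mathbb E_t[Z_j\mid\mathcal O_j])\le2\ell^{-10}$.

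(ii) If gate $i$ has not been played before round $t$, then $\operatorname{Var}_t(\xi_i)=1/Q_{i,t}$, and $\xi_i$ is independent of the other $\xi_{i'}$ under $\mathbb P_t$.

*Proof.* Each used $U_u$ appears in one observation, so it can be absorbed into that observation's noise. The quiet observations amount to a measurement of $Z_j$ with precision $\alpha_{j,t}$. The loud ones amount to a measurement of $Z_j+\ell^{-5}W_j+\ell^{-7}\xi_{i(j)}$ with precision $\beta_{j,t}$.

Given $\mathcal O_j$, these precisions add to the prior precision 1. The conditional mean is affine in $\ell^{-5}W_j+\ell^{-7}\xi_{i(j)}$, with slope in $[-1,0]$. This proves (i).

If gate $i$ is unplayed, the observations of block $i$ share no latent variable with the other observations, which gives independence. After the quiet measurement, $Z_j$ has variance $1/(1+\alpha_{j,t})$. The loud measurement then observes $\ell^{-7}\xi_i$ with error variance $\ell^{-10}+1/(1+\alpha_{j,t})+1/\beta_{j,t}$. These errors are independent across probes, which proves (ii). $\square$

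**Lemma 11.** Put $\tau_t=\log t/(A\Lambda)$. On $\mathcal E$, for all $j$ and $t\le N$,
$$
|S_{j,t}-\tau_t|\le1+O(A^{-1/2})\,\tau_t .
$$
In particular, each probe is played at most $\ell^3$ times before round $N$.

*Proof.* *Upper bound.* Suppose probe $j$ is played in round $s$. At a typical value it can win only if $Z_j\ge L-1$. So (E1) and (E4) give $\mathbb P_s(Z_j\ge L-1)\ge\ell^{-111}/s$. By (3) and (4),
$$
\frac1{\operatorname{Var}_s(Z_j)}\le\frac{2(\log s+111\Lambda)}{(L-16\sqrt\Lambda)^2}
=(1+O(A^{-1/2}))\Big(\tau_s+\frac{111}A\Big).
$$
The right side is $o(\ell)$. By Lemma 10(i) and the law of total variance, $S_{j,s}=(1+o(1))/\operatorname{Var}_s(Z_j)$.

One round increases $S_{j,s}$ by $o(1)$. Taking $s$ to be the last round before $t$ in which the probe is played proves the upper bound. If there is no such round, then $S_{j,t}=1$. The number of plays is $O(\ell^2S_{j,t})=o(\ell^3)$.

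*Lower bound.* Let $s<t$. By (E3), (4) and Lemma 10(i), the following $\mathcal O_j$-measurable event has $\mathbb P_s$-probability at least $1/2$: all $Z_{j'}$ with $j'\ne j$ and all $\xi_i$ are at most $15\sqrt\Lambda$, and $\mathbb E_s[Z_j\mid\mathcal O_j]\ge-16\sqrt\Lambda$.

On this event, a typical value with $Z_j>L$ makes one of the two cells of probe $j$ win. Since $S_{j,s}\le S_{j,t}$,
$$
p_s(\text{probe }j)\ge\tfrac12\bar\Phi\big((L+16\sqrt\Lambda)\sqrt{S_{j,t}}\big)-N^{-3}.
$$
By (2), (E5) and the bound on the number of plays, the left side sums to $O(\ell^3)$ over $s<t$. For $t\ge2$, the Gaussian tail on the right is therefore at most $\ell^4/t$. Its argument is $O(\sqrt\ell)$ by the upper bound, so (3) gives
$$
\tfrac12(L+16\sqrt\Lambda)^2S_{j,t}\ge\log t-5\Lambda .
$$
This proves the lower bound. The case $t=1$ is immediate. $\square$

### B.3 How the Plays Are Divided

We first show that the posterior odds between the two cells of a probe stay at their initial value.

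**Lemma 12.** On $\mathcal E$, for all $j$ and $t\le N$,
$$
p_t(\text{loud }j)=(1+o(1))\,\omega_j\,p_t(\text{quiet }j)+O(N^{-3}).
$$

*Proof.* Fix all latent variables except $Z_j$ and $W_j$. This fixes $\eta_j$ and the scores of all other cells. Replace the coordinate $Z_j$ by
$$
V=Z_j+\ell^{-5}(W_j+c_j+\eta_j)_+ .
$$
This change of variables preserves Lebesgue measure. The larger score of probe $j$ is $V-L$, so $V$ determines whether the probe wins. If it wins, the loud cell does so exactly when $W_j>-c_j-\eta_j$.

Now fix $V$ as well, and consider the curve parametrized by $|W_j|\le\ell$. Suppose it contains a typical point. Moving from that point along the curve changes $Z_j$ by at most $2\ell^{-4}$. It changes the values of the actions of probe $j$ by at most $4\ell^{-5}$, and changes no other value.

By Lemma 11, at most $\ell^3$ observations are affected. Each has residual at most $\ell$ at the typical point. So the log-likelihood changes by $O(\ell^3\cdot\ell\cdot\ell^{-5})=O(1/\ell)$. The log prior density of $Z_j$ changes by $O(\ell^{-3})$.

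The posterior density along the curve is thus proportional to $(1+O(1/\ell))e^{-W_j^2/2}$. Since $|\eta_j|\le2/\ell$, its loud and quiet parts have masses in the ratio $(1+o(1))\Phi(c_j)/\bar\Phi(c_j)$.

Integrate over the curves that contain a typical point and on which probe $j$ wins. Every other point at which it wins is not typical, and these points have mass at most $N^{-3}$. $\square$

The next lemma is the only place where the exact form of the determinant matters.

**Lemma 13.** On $\mathcal E$, for all $j$ and $t\le N$,
$$
\beta_{j,t}=(1+o(1))\,\omega_j\,\rho(\lambda)\,\alpha_{j,t}+o(1).
$$

*Proof.* The idle action has variance zero. If a batch consists of one action $a$ and $B-1$ idle actions, the determinant in (1) is $1+\lambda\sigma^{-2}\sigma_t^2(a)$. All determinants lie in $[1,\kappa^B]$, and $p_t(\text{idle})=1-o(1)$ by (4). So, uniformly in $a$, the expected number of plays of $a$ in round $t$ is
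$$
(1+o(1))\,B\,p_t(a)\big(1+\lambda\sigma^{-2}\sigma_t^2(a)\big). \tag{5}
$$
For DPP-TS-alt, the first point has law $p_t$, and the same argument applies with parameter 1 to each of the others. This gives (5) with $\lambda=(B-1)/B$.

A quiet action has $\sigma_t^2(a)\le\ell^{-2}$. A loud action with an unused index has $\sigma_t^2(a)=1/4+O(\ell^{-2})$. Loud actions with used indices have total mass at most $N^{-3}$. Summing (5) and applying Lemma 12 gives
$$
\Pi_t(\text{loud }j)=(1+o(1))\,\omega_j\Big(1+\frac\lambda{4\sigma^2}\Big)\Pi_t(\text{quiet }j)+o(1).
$$
By (E5), the same relation holds for the counts, with additive error $O(\Lambda^3)$. Dividing by $\ell^2(\sigma^2+1/4)$ proves the claim. $\square$

**Lemma 14.** On $\mathcal E$, for all $i$, all $t\le N$ and either sign,
$$
\tfrac12(L'\pm16\sqrt\Lambda)^2\,Q_{i,t}=(1+O(A^{-1/2}))\big(A^2\Lambda+F(\lambda)\log t\big). \tag{6}
$$

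*Proof.* The factor in front of $Q_{i,t}$ is $(1+O(1/A))A^2\Lambda$.

If $\tau_t\le\sqrt A$, each summand in $Q_{i,t}$ is at most $S_{j,t}=O(\sqrt A)$. There are $O(\ell^{14}/A)$ summands, so $Q_{i,t}=1+O(A^{-1/2})$. Also $F(\lambda)\log t=O(A^{3/2}\Lambda)$, and (6) follows.

If $\tau_t>\sqrt A$, write $v_j=\omega_j\rho(\lambda)$. These numbers are bounded away from 0 and $\infty$, independently of $A$. By Lemmas 11 and 13, up to factors $1+O(A^{-1/2})$,
$$
1+\alpha_{j,t}=\frac{\tau_t}{1+v_j},\qquad \beta_{j,t}=\frac{v_j\tau_t}{1+v_j}.
$$
Since $\tau_t\le\ell$, the term $\ell^{-10}$ is negligible, and summand $j$ equals $(1+O(A^{-1/2}))\chi(v_j)\tau_t$. Hence $Q_{i,t}=1+(1+O(A^{-1/2}))F(\lambda)\tau_t/A$, which gives (6). $\square$

We now fix $A$ large enough for the preceding lemmas to hold with relative error at most $\delta/2$ in (6). Constants may depend on $A$ from here on.

### B.4 Whether the Gates Are Played

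Put $T_0=\lceil\ell^{6A^2/\delta}\rceil$, which is less than $N$ for large $\ell$.

**Lemma 15.** On $\mathcal E$, if $\lambda\in\mathcal S$, no gate is played in the first $N$ rounds. If $\lambda\in\mathcal F$, every gate is played before round $T_0$.

*Proof.* Let $\lambda\in\mathcal S$, and suppose gate $i$ is first played in round $t\le N$. Since $(1-\delta/2)(1+\delta)\ge1$, the quantity in (6) is at least $A^2\Lambda/2+\log t$. By Lemma 10(ii), (3) and (4),
$$
p_t(\text{gate }i)\le\mathbb P_t(\xi_i\ge L'-1)+N^{-3}\le\frac{\ell^{-A^2/2}}t+N^{-3}\le\frac{\ell^{-110}}t .
$$
This contradicts (E4).

Let $\lambda\in\mathcal F$, and suppose gate $i$ is not played before round $T_0$. For $t<T_0$, the quantity in (6) is at most
$$
2A^2\Lambda+(1-\delta/2)\log T_0\le\log T_0-A^2\Lambda .
$$
By Lemma 10(ii), (E3), (3) and (4),
$$
\mathbb P_t\big(\xi_i>L'+1,\ \ \xi_{i'}\le15\sqrt\Lambda\text{ for all }i'\ne i\big)\ge\frac{\ell^{A^2-1}}{2T_0}.
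$$
At a typical value in this event, gate $i$ beats the idle cell and every other gate. The winner is therefore gate $i$ or a probe. By (E1),
$$
\sum_{t<T_0}p_t(\text{gate }i\text{ or a probe})\ge\ell^{A^2-1}/4 .
$$
But by Lemma 11 these cells are played at most $\ell^{64}$ times in total. So (2) and (E5) bound the sum by $O(\ell^{64})$, a contradiction. $\square$

### B.5 The Regret Bounds

*Proof of Theorem 5.* We first bound the regrets of the biased run. Note that $\mathbb E\max_a(|g(a)|+m(a))^2=O(r^2)$. By Cauchy–Schwarz, an event of probability $O(\ell^{-40})$ contributes $O(\ell^{-11})$ to any expected value or posterior mean below. The idle action wins outside such an event, so
$$
\mathbb E\max(g+m)=r+O(\ell^{-11}). \tag{7}
$$

*Slow strengths.* Suppose no gate is played in the first $N$ rounds. Then the posterior of $\theta$ is its prior, so every $\Psi(x)$ has posterior mean zero. So does every unused $U_u$. Put
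$$
\Xi=3Y/\ell+\tfrac12\max_{u\text{ used}}|U_u|,
$$
with an empty maximum equal to zero. Every evaluated value is at most $\Xi$, and every posterior mean is at most $\mathbb E[\Xi\mid D_N]$. There are at most $NB$ used variables, so $\mathbb E\,\Xi=O(\sqrt\ell)$. By Lemmas 9 and 15, both regrets at time $N$ are at least $\mathbb E\max(g+m)-O(\sqrt\ell)$.

*Fast strengths.* On $\mathcal E$, all $G$ gates are played before round $T_0$. Select at least $G/B$ of these plays, $(i_k,x_k)$, with distinct gates $i_k$ and in strictly increasing rounds $t_k$.

Holding the design fixed, let $v_k$ be the variance of $\Psi(x_k)$ given only the first $k-1$ selected observations. Then $\operatorname{Var}_{t_k}\Psi(x_k)\le v_k\le1$. Since the gates are distinct, the selected observations measure $\Psi$ with independent errors of variance $\sigma^2+\ell^{-2}$. The process $\Psi$ has rank at most $d$, so the chain rule for determinants gives
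$$
\sum_k\log\Big(1+\frac{v_k}{\sigma^2+\ell^{-2}}\Big)\le d\log(1+G/\sigma^2).
$$
Hence some $v_k$ is $O(d\Lambda/G)$, and for this $k$ we have $\sqrt{dv_k}=O(\sqrt\Lambda/\ell)$. By (E6) and (4), there is a constant $C_1$ with
$$
\mu_{t_k}(i_k,x_k)\ge r-C_1\sqrt\Lambda/\ell .
$$

Let $\hat a$ be the first action played in rounds $1,\dots,T_0$ whose posterior mean, in the round $\hat t$ in which it is played, reaches this level. If there is none, let $\hat a$ be the last action of round $\hat t=T_0$. Each batch is independent of $g$ given the earlier history, so
$$
\mathbb E\,g(\hat a)=\mathbb E\,\mu_{\hat t}(\hat a)\ge r-O(\sqrt\Lambda/\ell).
$$
The action $\hat a$ has been evaluated and is a function of $D_{T_0}$. By (7), both regrets at time $T_0$ are $O(\sqrt\Lambda/\ell)$.

Finally, apply Lemma 2 with horizon $N$ and $\varepsilon=1/\ell$. It gives a single prior with $w\ge r$ on which both conclusions hold for all the algorithms concerned. Monotonicity of the regrets in $T$ completes the proof. $\square$

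## C PROOFS OF THE COMPARISON BOUNDS

We first show that the algorithms reduce the variance at every fixed point, even one that they never evaluate. Write $\operatorname{osc}f=\max f-\min f$, $\Delta_t=\mathbb E_t\operatorname{osc}f$ and $\Delta=\max_{t\le T}\Delta_t$.

**Lemma 16.** There are $c,C>0$, depending only on $\bar\lambda$ and $\sigma$, such that for every fixed $x$ and $T\ge2$, with probability at least $1-\exp(-cT^{1/3})$,
$$
\sigma_{T+1}^2(x)\le\frac{16\Delta^2}{\log T}+CT^{-1/3}. \tag{8}
$$

*Proof.* Let $z=\sqrt{\log T}$, and call round $t$ *open* if $\sigma_t(x)>4\Delta_t/z$. In an open round, decompose the posterior as
$$
f=f^\perp+\zeta\varphi,\qquad \zeta=\frac{f(x)-\mu_t(x)}{\sigma_t(x)},\qquad \varphi(y)=\frac{K_t(x,y)}{\sigma_t(x)} .
$$
Under $\mathbb P_t$, the variable $\zeta$ is standard normal and independent of $f^\perp$. Jensen's inequality gives $\mathbb E_t\operatorname{osc}f^\perp\le\Delta_t$.

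With probability at least $\bar\Phi(z)/2$, we therefore have both $\operatorname{osc}f^\perp\le2\Delta_t$ and $\zeta\ge z$. The maximizer $y$ satisfies $f(y)\ge f(x)$, so on this event
$$
\varphi(y)\ge\sigma_t(x)-2\Delta_t/z\ge\sigma_t(x)/2 .
$$

Call a round *useful* if it is not open, or if $\varphi(x_{t,1})\ge\sigma_t(x)/2$. By (2), each round is useful with conditional probability at least $\bar\Phi(z)/(2\kappa)\ge c'T^{-2/3}$. By a Chernoff bound, at least $c'T^{1/3}/2$ rounds are useful, except with probability $\exp(-c'T^{1/3}/8)$.

If some round is not open, (8) follows because posterior variances never increase. Otherwise, the first observation of each useful round reduces the variance at $x$ by at least $\sigma_t^4(x)/(4(1+\sigma^2))$. It thus increases the reciprocal variance by at least $1/(4(1+\sigma^2))$, which again gives (8). $\square$

*Proof of Theorem 7.* Put $\mathcal I=\gamma_n+\log(n+1)\ge\log2$. Since $\mathrm{BIR}_T\le w$, we may assume $\mathcal I\le\log T$.

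Run $\pi$ and the algorithm on the same $f$, independently given $f$. Let $\hat x$ be the best point, under $f$, among the $n$ evaluations of $\pi$ and its recommendation. Then $\mathbb Ef(\hat x)\ge w-R_n^\pi$. The point $\hat x$ is determined by the history of $\pi$ and an index with $n+1$ values. Hence
$$
I(\hat x;f,D_T)=I(\hat x;f)\le\mathcal I .
$$
Let $\mathbb Q$ be the product of the law of $\hat x$ and the law of $(f,D_T)$. The Donsker–Varadhan inequality gives $\mathbb Eh\le\mathcal I+\log\mathbb E_{\mathbb Q}e^h$ for every nonnegative function $h$ of these variables. We apply it twice.

First let $\hat\zeta=(f(\hat x)-\mu_{T+1}(\hat x))/\sigma_{T+1}(\hat x)$, with $0/0=0$. Under $\mathbb Q$, given $\hat x$ and $D_T$, it is standard normal or zero. Taking $h=\hat\zeta^2/4$ gives
$$
\mathbb E\hat\zeta^2\le4\mathcal I+2\log2\le6\mathcal I .
$$
Next take $h$ to be $cT^{1/3}$ times the indicator that (8) fails at $\hat x$. By Lemma 16, $\mathbb E_{\mathbb Q}e^h\le2$. So this failure has probability at most $2\mathcal I/(cT^{1/3})$.

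The variable $\operatorname{osc}f$ has mean $2w$, and it is a 2-Lipschitz function of independent standard normals. Doob's inequality and the Gaussian Poincaré inequality give $\mathbb E\Delta^2\le16(w^2+1)$. Since all variances are at most 1,
$$
\mathbb E\,\sigma^2_{T+1}(\hat x)\le\frac{256(w^2+1)}{\log T}+O(T^{-1/3}\log T)=O\Big(\frac{(1+w)^2}{\log T}\Big).
$$
By Cauchy–Schwarz,
$$
\mathrm{BIR}_T-R_n^\pi\le\mathbb E\big[f(\hat x)-\mu_{T+1}(\hat x)\big]
=\mathbb E\big[\hat\zeta\,\sigma_{T+1}(\hat x)\big]
=O\Big((1+w)\sqrt{\mathcal I/\log T}\Big).\qquad\square
$$

*Proof of Proposition 8.* Let $\theta\sim\mathcal N(0,I_n)$. Take an idle action with value 0 and bonus $r=C_0\sqrt{\log T}$. Add zero-bonus actions with values $\theta_i/2$ for $i\le n$, and $\langle x,\theta\rangle/(2\sqrt n)$ for $x\in\{\pm1\}^n$.

Let $\pi$ evaluate each $\theta_i/2$ once. Its recommendation has expected value at least $c_0\sqrt n$, where $c_0=(2\pi(1+4\sigma^2))^{-1/2}$.

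In the biased run, $\mathbb E\,p_t(\text{not idle})=\mathbb P(\max g>r)\le2^{n+1}e^{-2r^2}$. By (2) and $2^n\le T$, the probability of playing any non-idle action in $T$ rounds is at most $2B\kappa^BT^{2-2C_0^2}$. Choose the constant $C_0$ so that this is at most $(c_0/4)^2$.

If only the idle action is played, all evaluated values and posterior means vanish. Since $\max|g|\le\|\theta\|$, Cauchy–Schwarz bounds both the expected best value and the expected largest posterior mean by $c_0\sqrt n/4$.

Apply Lemma 2 with $\varepsilon=c_0/8$. The actions used by $\pi$ keep their values, so both regrets of the algorithm exceed $R_n^\pi$ by at least $c_0\sqrt n/2$. Finally, $1+w\le2+r+\sqrt n=O(\sqrt{\log T})$, which gives the claim. $\square$
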